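# SELF-ADJOINTNESS IS NECESSARY FOR AN INERTIAL THREE-OPERATOR SPLITTING METHOD IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The inertial splitting method of Dong and Zhu is defined for bounded, strongly monotone linear operators $J$ and $M$, but its convergence is proved only when both are self-adjoint. We show that, in an infinite-dimensional Hilbert space, the theorem extends to no other pair $(J,M)$. For every non-self-adjoint $M$ and all prescribed inertial and relaxation factors, we construct a solvable, unconstrained, smooth convex minimization problem on which the iterates tend to infinity. An arbitrarily small skew part of rank two suffices. For the proximal point method with kernel $M$, a special case, we also classify the rates in infinite dimensions. The rate $O(1/k)$ holds for all solvable convex problems exactly when $M=M^*$, and the rate $k^{-1+o(1)}$ holds exactly when $M-M^*$ is compact.

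**Keywords:** Monotone inclusions · Splitting method · Non-self-adjoint metric · Counterexample · Lower bound

**Mathematics Subject Classification** 47H05 · 65K15 · 90C25

## 1 Introduction

Inertial terms were brought into the proximal point algorithm by Alvarez et al. (2001). Dong et al. (2022) added them to a generalization of the splitting of Davis et al. (2017) for the inclusion
$$0\in C(x)+A(x)+B(x) \tag{1}$$
in a real Hilbert space $\mathcal H$, where $A,B$ are maximal monotone and $C$ is $c$-inverse strongly monotone.

Their method uses one linear operator $J$ in the resolvents and another, $M$, in the correction step. When the method is introduced, both are only required to be bounded and strongly monotone. The convergence theorem also assumes that they are self-adjoint. One might expect this assumption to be unnecessary when the skew parts are small, or of finite rank, and (1) comes from convex minimization. In this article, we prove the following.

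- If $\dim\mathcal H=\infty$ and $M\ne M^*$, then for any prescribed parameters the iterates can tend to infinity with $A=B=0$ and $C$ a convex gradient (Theorem 4.1).
- If $M=M^*$ and $J\neq J^*$, then the iterates can be unbounded for the problem of intersecting two lines (Theorem 4.2).
- For the proximal point method with kernel $M\ne M^*$ in infinite dimensions, the worst-case objective error exceeds $1/k$, along a subsequence, by at least a power of $\ln k$. It can exceed it by a power of $k$ if and only if $M-M^*$ is not compact (Theorem 6.1).

In all these statements the operators are given in advance, and only the problem is ours to choose. The hardest case is a skew part acting in a single plane. Our iterates make about $n$ turns of relative radius about $n^{-1/2}$ in that plane, while their other components move through new dimensions. This multiplies their norm by a fixed factor larger than one, and it can be repeated with ever larger $n$.

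Sect. 2 fixes notation and proves two elementary lemmas. Sect. 3 states the method. Sect. 4 contains the counterexamples, and Sect. 5 relates them to earlier work. Sect. 6 treats the proximal point method, and Sect. 7 concludes.

## 2 Preliminary Results

Let $M$ be bounded, linear and strongly monotone, and put $M^\pm:=(M\pm M^*)/2$. We write
$$m(u,v):=\langle Mu,v\rangle,\qquad (u|v):=\langle M^+u,v\rangle,\qquad \omega(u,v):=\langle M^-u,v\rangle .$$
The norm $|u|:=(u|u)^{1/2}$ is equivalent to $\|u\|$. Orthogonality, unit vectors and projections will refer to $(\cdot|\cdot)$. We have $\omega(u,v)=(Su|v)$ with $S:=(M^+)^{-1}M^-$. With $\mu:=1+|S|$,
$$m(u,u)=|u|^2,\qquad |m(u,v)|\le\mu|u||v| .$$

**Definition 1** Vectors $u,v$ are *decoupled* if $m(u,v)=m(v,u)=0$. In an inductive construction, a vector or plane is *fresh* if it is decoupled from everything chosen before it.

The vectors decoupled from a finite-dimensional subspace $X$ form the subspace $(X+SX)^\perp$, of finite codimension. Thus fresh unit vectors always exist if $\dim\mathcal H=\infty$. On the span of pairwise decoupled vectors, $m$ coincides with $(\cdot|\cdot)$.

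**Definition 2** A *$\sigma$-plane* is the span of orthonormal vectors $e,e'$ with $\omega(e,e')\ge\sigma>0$.

**Lemma 2.1** *If $M^-\neq0$, then a $\sigma$-plane exists for some $\sigma$. If $M^-$ is not compact, then there is $\sigma$ such that every closed subspace of finite codimension contains a $\sigma$-plane.*

*Proof* For the first claim, take a unit vector $e$ with $Se\ne0$ and $e':=Se/|Se|$. For the second, let $2\sigma$ be the distance from $S$ to the compact operators, and let $\Pi$ be the projection onto the subspace. Since $S-\Pi S\Pi$ has finite rank, the subspace contains a unit vector $e$ with $|\Pi Se|\ge\sigma$. Take $e':=\Pi Se/|\Pi Se|$. ∎

The next lemma adapts the chain of quarter circles of Hundal (2004). In the presence of a skew part, the circles become expanding spirals.

**Lemma 2.2** *Let $v_0,\dots,v_{n+1}$ be unit vectors with*
$$m(v_j,v_{j+1})=-m(v_{j+1},v_j)=s_j\ge0,\qquad m(v_j,v_{j'})=0\quad(j'\ge j+2). \tag{2}$$
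*For an integer $N\ge2$, put $h:=\pi/(2N)$, $r_j:=\cos h+s_j\sin h$ and*
$$q_{jN+l}:=(r_0\cdots r_{j-1})^N r_j^{\,l}\,\big(\cos(lh)\,v_j+\sin(lh)\,v_{j+1}\big),\qquad 0\le j\le n,\ \ 0\le l\le N .$$
*Then*
$$m(q_i-q_{i-1},q_i)=0\le m(q_i-q_{i-1},q_{i'})\qquad(1\le i\le i'). \tag{3}$$
*Moreover, $|q_i-q_{i-1}|=(1+s_j^2)^{1/2}\sin h\,|q_{i-1}|$ for $jN<i\le(j+1)N$.*

*Proof* Let $i=jN+l$ with $1\le l\le N$, and let $\Delta:=q_i-q_{i-1}$. Identify the orthonormal pair $v_j,v_{j+1}$ with $1,\mathrm i\in\mathbb C$. In this plane, $m(u,v)=\operatorname{Re}((1+\mathrm is_j)u\bar v)$, and
$$(1+\mathrm is_j)\Delta=(1+\mathrm is_j)(1-r_j^{-1}e^{-\mathrm ih})q_i=\mathrm i\kappa q_i,\qquad \kappa:=r_j^{-1}(1+s_j^2)\sin h>0 .$$
This gives the formula for $|\Delta|$. It also gives $m(\Delta,v)=\kappa|q_i||v|\sin(\arg v-lh)$ for $v$ in the plane. Hence (3) holds for $i'\le(j+1)N$, and $m(\Delta,v_{j+1})\ge0$.

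Next, $\operatorname{Im}\Delta$ is a positive multiple of $\cos(lh)+s_j\sin(lh)\ge0$. By (2), $m(\Delta,v_{j+2})=s_{j+1}\operatorname{Im}\Delta\ge0$, and $m(\Delta,v_{j'})=0$ for $j'\ge j+3$. Every remaining $q_{i'}$ is a nonnegative combination of $v_{j+1},v_{j+2},\dots$, so (3) follows. ∎

## 3 Method

We study the method of Dong et al. (2022) under the following hypotheses.

**Assumption 3.1**

(i) $J,M$ are bounded linear operators, and both $M$ and $D_0:=J-\frac1{4c}I$ are strongly monotone.

(ii) The factors $\theta_k\in(1,2]$ and $t_k\in[0,\bar t\,]$, where $\bar t<1$, are fixed in advance.

Item (ii) covers all sequences allowed by their rule (6), for which $t_k<1/3$.

**Algorithm 3.1**

Step 0. Choose $z^{-1}=z^0\in\mathcal H$ and set $k:=0$.

Step 1. Compute
$$\hat z^k=z^k+t_k(z^k-z^{k-1}),\qquad (J+A)(x^k)\ni J\hat z^k,$$
$$(J+B)(y^k)\ni2Jx^k-J\hat z^k-C(x^k).$$

Step 2. With $w^k:=x^k-y^k$, compute
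$$\gamma_k=\frac{2}{\theta_k}\,\frac{\langle D_0w^k,w^k\rangle}{\langle Jw^k,M^{-1}Jw^k\rangle},\qquad z^{k+1}=\hat z^k-\gamma_kM^{-1}Jw^k .$$
Increase $k$ by one and return to Step 1.

If $w^k=0$, we set $z^{k+1}=\hat z^k$. This will never happen in our counterexamples. By Assumption 3.1, $\gamma_k$ lies in an interval $[\underline\gamma,\bar\gamma]\subset(0,\infty)$ depending only on $J,M,c$. In particular, the correction term is a continuous function of $w^k$.

Two special cases will be used. If $A=B=0$ and $C=\nabla f$, then $Jw^k=\nabla f(x^k)$, and we obtain
$$x^k=z^k+t_k(z^k-z^{k-1}),\qquad z^{k+1}=x^k-\gamma_kM^{-1}\nabla f(x^k). \tag{4}$$
If $A=\partial f$, $B=C=0$, $D_0=J=M$, $t_k\equiv0$ and $\theta_k\equiv2$, then $\gamma_k=1$, and we obtain the proximal point method with kernel $M$:
$$M(z^k-z^{k+1})\in\partial f(z^{k+1}). \tag{5}$$

## 4 Divergence properties

We first construct a polygon that escapes to infinity, and then a convex function whose iterates follow it. The first lemma shows that one plane can supply the skewness for arbitrarily many spirals. The reason is that (2) leaves $m(v_{j'},v_j)$ free for $j'\ge j+2$.

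**Lemma 4.1** *Let $E$ be a $\sigma$-plane, $P$ the projection onto $E$, and $\rho:=\exp(\sigma/(4\mu))$. There is an integer $N_0$, depending only on $\sigma$ and $\mu$, with the following property. Let $n\ge2$ and $L:=N_0n(n+1)$. Let $v_0,\xi_1,\dots,\xi_n,\xi'$ be unit vectors decoupled from one another and from $E$. Then the span of these vectors and $E$ contains points $q_0=v_0,q_1,\dots,q_L$ satisfying (3) and*
$$q_L=|q_L|\,\xi',\qquad |q_L|\ge\rho^3,\qquad |q_i|\le5,\qquad 0\le(q_i|v_0)\le1, \tag{6}$$
$$|Pq_i|\le5n^{-1/2},\qquad |P(q_i-q_{i-1})|\le20\,n^{1/2}/L. \tag{7}$$

*Proof* Put $s:=\sigma/(\mu n)\le1/2$, and define $\delta>0$ by $\delta^2\omega(e,e')=s$. Then $\mu\delta^2\le1/n$. Let $u_1,\dots,u_n$ run cyclically through $\delta e,\delta e',-\delta e,-\delta e'$, so that $m(u_j,u_{j+1})=-m(u_{j+1},u_j)=s$.

Define a symmetric $n\times n$ matrix $W$ by
$$W_{jj}=1-\delta^2,\qquad W_{j,j+1}=0,\qquad W_{jj'}=-m(u_j,u_{j'})\quad(j'\ge j+2).$$
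In each row, the absolute values of the off-diagonal entries sum to at most $(n-1)\mu\delta^2\le1-1/n\le W_{jj}$. Hence $W$ is positive semidefinite, and it is the Gram matrix of some $w_1,\dots,w_n\in\operatorname{span}\{\xi_1,\dots,\xi_n\}$.

Put $v_j:=u_j+w_j$ for $1\le j\le n$, and $v_{n+1}:=\xi'$. Then (2) holds with $s_0=s_n=0$ and $s_j=s$ otherwise. Apply Lemma 2.2 with $N:=N_0n$.

Since $\ln r_j=s_jh+O(h^2)$ and $Lh^2=O(1/N_0)$, we have, uniformly in $n$,
$$\ln|q_i|\le\frac\pi2+O(1/N_0),\qquad \ln|q_L|=\frac\pi2(n-1)s+O(1/N_0).$$
Here $e^{\pi/2}<5$ and $\frac\pi2(n-1)s\ge\frac{\pi\sigma}{4\mu}>3\ln\rho$. So the norm bounds in (6) hold for large $N_0$. Also, $(q_i|v_0)$ equals $\cos^i h\,\cos(ih)$ for $i\le N$ and vanishes afterwards.

Finally, $|Pv|\le\delta|v|\le n^{-1/2}|v|$ on each plane $\operatorname{span}\{v_j,v_{j+1}\}$, and $|q_i-q_{i-1}|\le6h\le6\pi n/L$. This gives (7). ∎

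**Lemma 4.2** *Let $\dim\mathcal H=\infty$ and $M^-\ne0$. There exist constants $\rho>1$ and $c_0>0$, an integer $\Lambda\ge1$, numbers $R_\ell$ with $R_0=1$ and $\rho\le R_{\ell+1}/R_\ell\le5$, and a polygon $p_0,p_1,\dots$ whose edges $[p_{i-1},p_i]$ are grouped into consecutive blocks $\ell=0,1,\dots$, such that the following hold.*

*(a) Block $\ell$ has at most $\Lambda^{2\ell}/c_0$ edges. All their points have norm in $[c_0R_\ell,6R_\ell]$, and the last edge has length at least $c_0R_\ell$.*

*(b) If edge $i$ belongs to block $\ell$ and $\kappa_i:=c_0R_\ell^2\Lambda^{-4\ell}$, then $|p_i-p_{i-1}|^2\ge\kappa_i$ and*
$$m(p_i-p_{i-1},\,y-p_i)\ge\kappa_i\qquad\text{for all }y\in\{0,p_{i+1},p_{i+2},\dots\}.$$

*(c) $\sup_j|m(p_i,p_j)|<\infty$ for every $i$.*

*If $M^-$ is not compact, one can take $\Lambda=1$.*

*Proof* Block $\ell$ uses Lemma 4.1 with $n=2\Lambda^\ell$. In general, all blocks share one $\sigma$-plane $E$, chosen first, and $\Lambda\ge25$ is fixed below. If $M^-$ is not compact, we may instead take $\Lambda=1$ and give each block a fresh $\sigma$-plane, by Lemma 2.1. Put $\lambda:=(1-\rho^{-2})^{1/2}$, and let $p_0$ be a fresh unit vector.

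*Construction of a block.* The block starts at $R\xi$, where $R=R_\ell$ and $|\xi|=1$. Choose fresh unit vectors $\xi_0,\xi_1,\dots,\xi_n,\xi'$ and set
$$v_0:=\rho^{-1}\xi+\lambda\xi_0,\qquad \zeta:=\lambda\xi-\rho^{-1}\xi_0 .$$
These are decoupled unit vectors, and $\xi=\rho^{-1}v_0+\lambda\zeta$. With $q_i$ from Lemma 4.1, the vertices of the block are
$$\bar p_i:=R\Big(\rho^{-1}q_i+\lambda\big(1-\tfrac{i}{2L}\big)\zeta\Big)\quad(0\le i\le L),\qquad \bar p_{L+1}:=R'\xi',$$
where $R'=R_{\ell+1}:=\rho^{-2}|q_L|R\in[\rho R,5R]$. Thus $\bar p_0=R\xi$, and the next block starts at $R'\xi'$. By (6),
$$0\le(\bar p_i|\xi)\le R\Big(1-\frac{\lambda^2}{2L}\Big)\qquad(1\le i\le L+1). \tag{8}$$

*Later vertices.* Let $y$ be $0$ or a vertex after $\bar p_{L+1}$, and let $L'\le\Lambda^2L$ be the value of $L$ for the next block. By (8) for that block, we can write
$$y=\chi\xi'+u+w,\qquad 0\le\chi\le R'\Big(1-\frac{\lambda^2}{2L'}\Big), \tag{9}$$
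where $u$ lies in the plane $E$ of the present block and $w$ is decoupled from all vectors used in this block. With fresh planes, $u=0$. With a shared plane, (7) gives
$$|u|\le\sup_{j\ge1}5^{j+1}R\,(n\Lambda^j)^{-1/2}\le25R\,(n\Lambda)^{-1/2}. \tag{10}$$
This proves (c).

*The first $L$ edges.* Let $1\le i\le L$ and
$$\Delta:=\bar p_i-\bar p_{i-1}=R\Big(\rho^{-1}(q_i-q_{i-1})-\frac{\lambda}{2L}\zeta\Big).$$
By (3),
$$m(\Delta,\bar p_{i'}-\bar p_i)\ge\frac{\lambda^2R^2}{4L^2}\quad(i<i'\le L),\qquad m(\Delta,-\bar p_i)\ge\frac{\lambda^2R^2}{4L},\qquad m(\Delta,\xi')\ge0 .$$
With a shared plane, (7) and (10) yield $|m(\Delta,u)|=|m(P\Delta,u)|\le500\mu R^2/(L\sqrt\Lambda)$. We fix $\Lambda$ so that $500\mu/\sqrt\Lambda\le\lambda^2/8$. In both versions of the construction,
$$m(\Delta,y-\bar p_i)\ge\frac{\lambda^2R^2}{8L}$$
for $y=\bar p_{L+1}$ and for all $y$ in (9).

*The last edge.* Here $\Delta=-(\rho-1)R'\xi'-\frac12\lambda R\zeta$. For $y$ in (9),
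$$m(\Delta,y-\bar p_{L+1})=(\rho-1)R'(R'-\chi)\ge\frac{(\rho-1)\lambda^2R^2}{2L'} .$$

Looking at the $\zeta$-coordinate, every edge has length at least $\lambda R/(2L)$, and the last has length at least $\lambda R/2$. Points of the first $L$ edges have $\zeta$-coordinate at least $\lambda R/2$, and points of the last have $\xi'$-coordinate at least $R'$. All have norm at most $6R$. Since $L\le6N_0\Lambda^{2\ell}$, (a) and (b) hold for small $c_0$. ∎

**Theorem 4.1** *Let Assumption 3.1 hold, let $\dim\mathcal H=\infty$ and $M\ne M^*$, and let $z^0\in\mathcal H$. There is a convex function $f$ that attains its minimum and has a $c$-inverse strongly monotone gradient, such that Algorithm 3.1 with $A=B=0$ and $C=\nabla f$ satisfies $x^k\neq y^k$ for all $k$ and*
$$\lim_{k\to\infty}\|x^k\|=\infty,\qquad \limsup_{k\to\infty}\,k\,\big(f(x^k)-\min f\big)=\infty .$$

*Proof* Take the polygon of Lemma 4.2. After a translation, $z^0=p_0$. By the *orbit* of a function we mean the sequences (4) generated from this point.

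Put $X_i:=\operatorname{span}\{p_0,\dots,p_i\}$. We shall choose points $a_i\in X_i$, with $a_0=p_0$, and weights $\epsilon_i>0$, and set
$$d_i:=p_i-a_{i-1},\qquad \varphi_i(y):=m(d_i,p_i-y),\qquad f_i:=\frac12\sum_{j=1}^i\epsilon_j(\varphi_j)_+^2 .$$
Since $-M^{-1}\nabla\varphi_i=d_i$, the orbit of $f_i$ stays in $X_i$. We maintain three properties.

(H1) The orbit of $f_i$ converges to $a_i$.

(H2) $\varphi_{i+1}$ is negative at $0$ and at every $p_j$ with $j>i+1$.

(H3) If $i\ge1$, then $\varphi_i(p_{i+1})<\varphi_i(a_i)$, and $\varphi_j(a_i)<0$ for $1\le j<i$.

They hold for $i=0$, with $f_0=0$. Suppose that they hold for all indices below some $i\ge1$.

*Step 1: a tolerance.* If we could take $a_i=p_i$, then (H2) and (H3) would hold. By Lemma 4.2(b),(c), they hold for all $a_i\in X_i$ close enough to $p_i$.

On the segment $\Sigma_i:=[a_{i-1},p_i]$, the functions $\varphi_j$ with $j\le i-2$ are negative. Moreover, $\varphi_i$ is positive there except at $p_i$, where $\varphi_{i+1}$ would be positive for $a_i=p_i$.

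So, with $\eta_0:=1$, we can fix a positive $\eta_i\le\min\{\eta_{i-1}/2,\ |d_i|/(12\mu)\}$ with the following property. Whenever $a_i\in X_i$ and $|a_i-p_i|\le\eta_i$, (H2) and (H3) hold, and at all points within $2\eta_i$ of $\Sigma_i$,
$$\varphi_j<0\quad(j\le i-2),\qquad \max\{\varphi_i,\varphi_{i+1}\}>0 . \tag{11}$$

*Step 2: following one edge.* Let $\beta>0$ be small. Choose a time $T_i\ge1$, later than all times selected so far, at which the orbit of $f_{i-1}$ has $z^{T_i-1}$ and $z^{T_i}$ within $\beta$ of $a_{i-1}$. By continuity, we can choose $\epsilon_i\le\beta$ so small that $\epsilon_i\|Md_i\|^2\le2^{-i}/c$ and the orbits of $f_i$ and $f_{i-1}$ differ by at most $\beta$ up to time $T_i$. Constants in $O(\cdot)$ below do not depend on $\beta,T_i,\epsilon_i$ or $k$.

From time $T_i$ on, continue the orbit of $f_i$ using only its last two terms:
$$z^{k+1}=x^k+b'_kd_{i-1}+b_kd_i,$$
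$$b'_k:=\gamma_k\epsilon_{i-1}\varphi_{i-1}(x^k)_+,\qquad b_k:=\gamma_k\epsilon_i\varphi_i(x^k)_+ .$$
For $i=1$, the primed terms are absent. We shall show that $x^k$ stays within $O(\beta)$ of $\Sigma_i$. By (11), this continuation is then the true orbit of $f_i$.

Solving the linear recursion gives
$$x^k=a_{i-1}+\tau'_kd_{i-1}+\tau_kd_i+O(\beta),\qquad \tau_k:=\sum_{T_i\le l<k}\pi_{kl}b_l,$$
where $\tau'_k$ is defined in the same way from $b'_l$, and
$$\pi_{kl}:=1+t_{l+1}+t_{l+1}t_{l+2}+\dots+t_{l+1}\cdots t_k\in[1,(1-\bar t)^{-1}] .$$

By (H1), $\nabla f_{i-1}(a_{i-1})=0$. Hence $f_{i-1}(a_{i-1})=f_{i-1}(0)=0$, and $\varphi_{i-1}(a_{i-1})\le0$. By (H3), $\varphi_{i-1}$ decreases in the direction $d_i$. Therefore
$$\varphi_{i-1}(x^k)\le O(\beta)-|d_{i-1}|^2\sum_{T_i\le l<k}b'_l .$$
So $b'_k=O(\beta)$, and $b'_k$ vanishes once the sum exceeds a constant multiple of $\beta$. It follows that $\sum b'_k=O(\beta)$, and
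$$x^k=a_{i-1}+\tau_kd_i+O(\beta),\qquad \varphi_i(x^k)=(1-\tau_k)|d_i|^2+O(\beta). \tag{12}$$

Thus $b_k=O(\epsilon_i)=O(\beta)$, and $b_k>0$ only if $\tau_k\le1+O(\beta)$. If $l$ is the last index below $k$ with $b_l>0$, then
$$\tau_k-\tau_l\le(1-\bar t)^{-1}\sum_{T_i\le j\le l}\bar t^{\,l-j}b_j=O(\beta).$$
Hence $0\le\tau_k\le1+O(\beta)$ for all $k\ge T_i$, as required.

In particular, $\sum b_k<\infty$, so the orbit converges to some $a_i\in X_i$. Since $b_k\to0$ and $\gamma_k\ge\underline\gamma$, we have $\varphi_i(a_i)\le0$. Now (12) gives $a_i=p_i+O(\beta)$. We take $\beta\le\eta_i$ so small that $|a_i-p_i|\le\eta_i$ and that $x^k$ is within $\eta_i$ of $\Sigma_i$ for $k\ge T_i$. Then (H1)–(H3) hold.

For small $\beta$, (12) also gives $b_k\le2\bar\gamma\epsilon_i|d_i|^2$. Select the time
$$k_i:=T_i+\Big\lfloor\frac{1-\bar t}{4\bar\gamma\epsilon_i|d_i|^2}\Big\rfloor .$$
Then $\tau_{k_i}\le1/2$, so $\varphi_i(x^{k_i})\ge|d_i|^2/3$ for small $\beta$. This completes the induction.

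*Step 3: the limit function.* Let $f:=\lim f_i$. Since $\varphi_i(0)<0$ and $\sum\epsilon_i\|Md_i\|^2\le1/c$, the functions and their gradients converge uniformly on bounded sets. Thus $f$ is convex, $\min f=f(0)=0$, and $\nabla f$ is $(1/c)$-Lipschitz. By the Baillon–Haddad theorem, $\nabla f$ is $c$-inverse strongly monotone.

For each fixed $k$, the iterates of $f_i$ converge to those of $f$. Up to time $T_{i+1}$, they differ by at most $\sum_{j>i}\eta_j\le\eta_i$. So the orbit of $f$ is within $2\eta_i$ of $\Sigma_i$ for $T_i\le k\le T_{i+1}$, and within $2\eta_1$ of $p_0$ before $T_1$.

By (11), no $x^k$ minimizes $f$, so $x^k\ne y^k$. By Lemma 4.2(a), $|x^k|\to\infty$. Finally, since $k_i<T_{i+1}$, the orbit of $f$ satisfies $\varphi_i(x^{k_i})\ge|d_i|^2/3-\mu|d_i|\eta_i\ge|d_i|^2/4$. Consequently,
$$k_if(x^{k_i})\ge\frac{1-\bar t}{128\,\bar\gamma}\,|d_i|^2 ,$$
which is unbounded along the last edges of the blocks. ∎

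We now turn to $J$, for which a linear example suffices.

**Theorem 4.2** *Let Assumption 3.1 hold, with $M=M^*$ and $J\neq J^*$. There are two lines through the origin and a starting point such that Algorithm 3.1, with $C=0$ and $A,B$ the normal cone operators of these lines, generates an unbounded sequence $\{x^k\}$.*

*Proof* Put $j(u,w):=\langle Ju,w\rangle$ and $g(u,w):=\langle JM^{-1}Ju,w\rangle$, with skew parts $j^-,g^-$, and let
$$\Theta(u,w):=j^-(u,w)\,g(u,u)-g^-(u,w)\,j(u,u).$$

Suppose that $\Theta\equiv0$, and put $r(u):=g(u,u)/j(u,u)$. Then $g^-(u,w)=r(u)j^-(u,w)$, so $r(u)=r(w)$ whenever $j^-(u,w)\ne0$. For a fixed $u$ with $J^-u\neq0$, such $w$ are dense, so $r$ is constant. Then $g=rj$, that is, $J=rM$, a contradiction.

Choose $u,w$ with $\Theta(u,w)\ne0$. Unless $g$ is skew, we may perturb $u$ so that also $g(u,u)\ne0$. Adding a multiple of $u$ to $w$ and rescaling, we arrange that $j(u,u)=j(w,w)=1$ and $j(u,w)=-j(w,u)=:s$.

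Take the lines $\mathbb Ru$ and $\mathbb R(u+\epsilon w)$. Write $Z(z):=(j(z,u),j(z,w))^T$ and $Z(\hat z^k)=(\alpha_k,\beta_k)^T$. Then
$$x^k=\alpha_ku,\qquad y^k=\frac{\alpha_k+\epsilon(2s\alpha_k-\beta_k)}{1+\epsilon^2}\,(u+\epsilon w).$$
Therefore $Z(z^{k+1})=(I+\gamma_k\epsilon Q_\epsilon)Z(\hat z^k)$, where
$$Q_\epsilon=\begin{pmatrix}2s\,g(u,u)+g(w,u)&-g(u,u)\\ 2s\,g(u,w)+g(w,w)&-g(u,w)\end{pmatrix}+O(\epsilon).$$

The trace of $Q_0$ is $2\Theta(u,w)\ne0$. For small $\epsilon$ of suitable sign, $\epsilon Q_\epsilon$ thus has an eigenvalue $\lambda=O(\epsilon)$ with $\operatorname{Re}\lambda\ge c_1|\epsilon|$, where $c_1>0$ does not depend on $\epsilon$. If the upper right entry of $Q_\epsilon$ vanishes, then $g$ is skew and the diagonal entries of $Q_0$ are equal. In that case we take the eigenvalue with left eigenvector $(1,0)$.

Applying a left eigenvector to $Z(z^k)$ gives complex numbers satisfying
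$$\zeta_{k+1}=(1+\gamma_k\lambda)\big(\zeta_k+t_k(\zeta_k-\zeta_{k-1})\big).$$
Choose $z^0$ with $\zeta_0\neq0$, and put $e_k:=1-\zeta_{k-1}/\zeta_k$. Then $e_0=0$ and, as long as $e_k=O(\epsilon)$,
$$e_{k+1}=1-\frac1{(1+\gamma_k\lambda)(1+t_ke_k)}=\gamma_k\lambda+t_ke_k+O(\epsilon^2).$$
Since $\bar t<1$, induction gives $e_k=O(\epsilon)$ uniformly in $k$, and $\operatorname{Re}e_k\ge\underline\gamma c_1|\epsilon|/2$ for $k\ge1$, provided $|\epsilon|$ is small. So $|\zeta_k|$ grows geometrically, and $Z(\hat z^k)$ is nonzero and unbounded.

If the upper right entry of $Q_\epsilon$ vanishes, this already says that $\alpha_k$ is unbounded. Otherwise, suppose that $\alpha_k$ is bounded. Then so is $j(z^k,u)$, because $z^k$ is a convex combination of $\hat z^k$ and $z^{k-1}$. The first row of the recursion then bounds $\beta_k$, a contradiction. ∎

**Corollary 4.1** *Let $\dim\mathcal H=\infty$, let Assumption 3.1 hold, and let $t_k,\theta_k$ obey rule (6) of Dong et al. (2022). Then $\{x^k\}$ is bounded for all starting points and all solvable problems (1) in which $A,B,C$ are subdifferentials if and only if $J$ and $M$ are both self-adjoint.*

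*Proof* Sufficiency is contained in Theorem 4.1(i) of Dong et al. (2022), whose proof does not need uniform monotonicity. Necessity follows from Theorems 4.1 and 4.2 above. ∎

## 5 Comparisons with existing results

Non-self-adjoint kernels appear in the resolvents of Latafat et al. (2017), Bùi et al. (2020b) and Giselsson (2021). In their general schemes, the resolvent is followed by a correction in a self-adjoint metric. For arbitrary monotone operators, it is easy to see why some correction is needed. Replacing $\partial f$ by $-M^-$ in (5) gives $z^{k+1}=(I+S)z^k$, which diverges whenever $Sz^0\neq0$.

That example says nothing about convex minimization, where the uncorrected step (5) decreases the objective. In fact, Luo et al. (1991) proved convergence of nonsymmetric matrix splitting iterates for symmetric monotone linear complementarity problems. Theorem 4.1 shows that, for general smooth convex functions in infinite dimensions, no non-self-adjoint correction metric is safe.

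The examples of Baillon (1978), Güler (1991), Hundal (2004) and Bùi et al. (2020a) show that weak convergence need not be strong. Their trajectories are bounded, whereas those of Theorem 4.1 have no weak cluster point.

Passing through successive coordinate planes is Hundal's idea. Designing a trajectory first and fitting a convex function to it is also an established approach; see Ryu (2018), Durand-Cartagena et al. (2019) and Bolte et al. (2022). Lemma 4.2(b) is an oblique form of self-contractedness, for which see Böhm et al. (2020). The new ingredient is the repeated use of one skew plane in Lemmas 4.1 and 4.2.

## 6 An application

We now apply the polygon to the proximal point method (5). For $M=M^*$, Güler (1991) proved that $f(z^k)-\min f=O(1/k)$ for every closed proper convex $f$ with a minimizer.

For a general $M$, let $f$ be such a function, normalized so that $\min f=f(0)=0$. Put
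$$F_k:=f(z^k),\quad \Delta_k:=z^{k+1}-z^k,\quad D_k:=\max_{j\le k}|z^j|,\quad L_k:=\sum_{j<k}|\Delta_j| .$$
By (5),
$$m(\Delta_k,\,y-z^{k+1})\ge F_{k+1}-f(y)\qquad\text{for all }y. \tag{13}$$
Taking $y=z^k$ and $y=0$ gives
$$F_{k+1}+|\Delta_k|^2\le F_k,\qquad F_{k+1}\le\mu|\Delta_k||z^{k+1}| . \tag{14}$$

**Lemma 6.1** *If $M^-$ is compact and $D_k\to\infty$, then $D_k/L_k\to0$.*

*Proof* Suppose that $L_k\le KD_k$ along a subsequence, to which we restrict $k$. Let $x(s)$, $s\ge0$, parametrize the polygon $z^0,z^1,\dots$ by arc length. By (13), (14) and convexity, for almost every $s$,
$$m(\dot x(s),\,y-x(s))\ge0\quad\text{if $y=0$ or $y$ lies on a later edge}. \tag{15}$$

The curves $X_k(s):=x(D_ks)/D_k$, $s\in[0,K]$, are $1$-Lipschitz. Also $X_k(0)\to0$, and $|X_k(\tau_k)|=1$ for some $\tau_k\le K$. Passing to a further subsequence, we may assume that $\tau_k\to\tau$ and $\dot X_k\rightharpoonup\dot X$ in $L^2(0,K;\mathcal H)$, where $X(0)=0$. Then $X_k(s)\rightharpoonup X(s)$ for every $s$.

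Fix $s'>0$. Put $y=x(D_ks')$ in (15), divide by $D_k$, and let $k\to\infty$. We get $m(\dot x(s),X(s'))\ge0$ for almost every $s$. The same inequality therefore holds for every $\dot X_k$. By weak convergence and continuity in $s'$, for almost every $s$,
$$m(\dot X(s),X(s'))\ge0\qquad\text{for all }s'\in[0,K]. \tag{16}$$

Next, integrating (15) with $y=0$ gives
$$\tfrac12-\tfrac12|X_k(0)|^2+\int_0^{\tau_k}\omega(\dot X_k,X_k)\,ds\le0 .$$
Since $S$ is compact, $SX_k\to SX$ strongly in $L^2$. Hence
$$\tfrac12+\int_0^\tau\omega(\dot X,X)\,ds\le0 . \tag{17}$$

As $|X(\tau)|\le1$, this implies $\int_0^\tau m(\dot X,X)\,ds\le0$. By (16), the integrand vanishes almost everywhere. So, for almost every $s\in(0,\tau)$, the function of $s'$ in (16) has a minimum at $s'=s$. Its derivative there is $|\dot X(s)|^2$, which must vanish. Thus $X=0$ on $[0,\tau]$, contradicting (17). ∎

**Theorem 6.1** *Let $\dim\mathcal H=\infty$, let $M$ be bounded, linear and strongly monotone, and consider (5).*

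*(i) If $M^-\ne0$, there are $\alpha>0$, a Lipschitz convex function $f$ with a minimizer, and a starting point such that*
$$\|z^k\|\ge(\ln k)^\alpha\ \text{ for all large }k,\qquad f(z^k)-\min f\ge\frac{(\ln k)^\alpha}{k}\ \text{ for infinitely many }k.$$

*(ii) If $M^-$ is not compact, the same holds with $k^\alpha$ in place of $(\ln k)^\alpha$.*

*(iii) If $M^-$ is compact, then for every closed proper convex $f$ with a minimizer, every starting point and every $\alpha>0$,*
$$\|z^k\|=O(k^\alpha),\qquad f(z^k)-\min f=O(k^{\alpha-1}).$$

*Proof* (i), (ii) Take the polygon of Lemma 4.2, with $\Lambda=1$ in case (ii). Put $d_i:=p_i-p_{i-1}$, and let $\delta_j$ be the diameter of $\{p_0,\dots,p_j\}$. For a large integer $K$, define
$$\nu_1:=2,\qquad \nu_{i+1}:=K\Lambda^{4\ell}\nu_i\quad\text{if edge $i$ belongs to block }\ell .$$
For such an $i$ and $j>i$, we have $\delta_j\le12\cdot5^{j-i}R_\ell$ and $\nu_j\ge K^{j-i}\Lambda^{4\ell}\nu_i$. We may therefore fix $K$ so that
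$$\sum_{j>i}\mu\,\delta_j^2/\nu_j\le\kappa_i/\nu_i\qquad\text{for all }i\ge1. \tag{18}$$

Set
$$G_i:=\sum_{j>i}\frac{|d_j|^2}{\nu_j},\qquad \psi_i(y):=G_i+\frac{m(d_i,p_i-y)}{\nu_i},\qquad f:=\max\Big\{0,\ \sup_{i\ge1}\psi_i\Big\}.$$
Clearly $\psi_i(p_i)=G_i$ and $\psi_i(p_{i-1})=G_{i-1}$. By Lemma 4.2(b) and (18), $\psi_i\le0$ at $0$ and at every $p_j$ with $j>i$. They also give, for $j>i$,
$$\psi_j(p_{i-1})\le G_j+\mu\delta_j^2/\nu_j\le G_i+\kappa_i/\nu_i\le G_{i-1}.$$
Thus $f(0)=0=\min f$ and $f(p_i)=G_i$ for all $i$. The slopes of the $\psi_i$ are bounded, so $f$ is Lipschitz.

By convexity, $f=\psi_i$ on edge $i$. Hence $-Md_i/\nu_i$ is a subgradient at every point of that edge. The step (5) is unique by strong monotonicity. Started at $p_0$, the method therefore traverses edge $i$ in exactly $\nu_i$ equal steps.

If $z^k$ is reached on edge $i$ of block $\ell$, then $|z^k|\ge c_0\rho^\ell$ and
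$$\ln k\le\ln(2\nu_i)\le\ln4+c_0^{-1}\sum_{j\le\ell}\Lambda^{2j}\ln(K\Lambda^{4j}).$$
The right-hand side is $O(\Lambda^{3\ell})$ if $\Lambda>1$, and $O(\ell+1)$ if $\Lambda=1$. At the midpoint of the last edge of the block,
$$kf(z^k)\ge\frac{\nu_i}{2}\cdot\frac{|d_i|^2}{2\nu_i}\ge\frac{c_0^2}{4}\,\rho^{2\ell}.$$
Both assertions follow for small $\alpha$.

(iii) Use the normalization above, and let $F_k>0$. By (14), $F_j\ge F_{j+1}+F_{j+1}^2/(\mu D_k)^2$ for $1\le j<k$. This gives $F_{j+1}^{-1}-F_j^{-1}\ge(\mu^2D_k^2+F_1)^{-1}$, and hence
$$kF_k\le\mu^2D_k^2+F_1 . \tag{19}$$
The last bound is trivial if $F_k=0$.

If $\{D_k\}$ is bounded, we are done. Otherwise, the Cauchy–Schwarz inequality, (14), (19) and Lemma 6.1 give
$$L_{2k}-L_k\le\sqrt{kF_k}\le\mu D_k+\sqrt{F_1}=o(L_k).$$
Thus $L_k=O(k^\alpha)$ for every $\alpha>0$. The claims follow from $D_k\le|z^0|+L_k$ and (19). ∎

## 7 Conclusions

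In infinite dimensions, the self-adjointness assumptions of Dong et al. (2022) describe exactly the pairs $(J,M)$ for which their method stays bounded on all solvable convex problems. For the proximal point method, any nonzero skew part destroys the rate $O(1/k)$, while the exponent $1$ survives exactly when the skew part is compact.

We have not determined the exact growth for a skew part of finite rank. Theorem 6.1 places it between a power of $\ln k$ and $k^{o(1)}$.
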